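# The Price of Not Knowing the Optimal Bias Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ji (2019) attained the minimax regret $\tilde O(\sqrt{SAHT})$ for average-reward Markov decision processes (MDPs) by estimating the optimal bias function $h^*$. A learner who knows $h^*$ faces only $S$ bandit problems. We determine how far their bound can be improved when these bandit problems are easy, meaning that every suboptimal action loses at least $\Delta$.

With $h^*$ known, the regret is then logarithmic. With $h^*$ unknown, we show that the minimax regret for large $T$ is $\tilde\Theta(\sqrt{SHT})$, even if $\Delta=H/8$ and the diameter is $O(H+\log S)$. Thus a gap removes the dependence on $A$ but leaves the $\sqrt T$. More generally, the rate is $\tilde\Theta(\sqrt{kHT})$ when $k$ coordinates of $h^*$ are uncertain at the scale of the gap.

Even this improvement is incompatible with minimax optimality. The regret under a gap times the worst-case regret is always $\Omega(SAHT)$, and one algorithm attains the whole trade-off up to logarithms. We also find the optimal rate for Zhang and Ji's estimate of bias differences.

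## 1 Introduction

We consider reinforcement learning in an unknown MDP with $S$ states and $A$ actions, along a single trajectory of length $T$. Zhang and Ji (2019) showed that their algorithm EBF has regret $\tilde O(\sqrt{SAHT})$, where $H$ bounds the span of $h^*$. Their starting point is that, given $h^*$, each state is a bandit problem with payoff $r_t+h^*_{s_{t+1}}$. They then learn $h^*$ well enough to match the worst-case regret of these bandits.

Bandits become much easier when their suboptimal arms are clearly suboptimal. The standard hard MDPs have no such separation: their suboptimal actions lose only $O(T^{-1/2})$ per play. One might therefore expect a constant gap to improve the bound of EBF to $O(\log T)$, as it does in finite-horizon problems. We show that it does not, and we identify the cost that remains.

### 1.1 Related Work

Jaksch et al. (2010) proved the lower bound $\Omega(\sqrt{DSAT})$ for diameter $D$. After EBF, Boone and Zhang (2024) obtained the minimax rate efficiently and without knowing $H$. Zamir et al. (2026) obtained variance-dependent bounds with much smaller lower-order terms, together with lower bounds on those terms. These minimax results do not address MDPs with a constant action gap.

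For a fixed ergodic MDP, the optimal regret is asymptotically $O(SAH^2\log T/\Delta)$ (Burnetas and Katehakis, 1997; Ok et al., 2018). Boone and Maillard (2025) gave the asymptotic lower bound for a fixed communicating MDP. The finite-time logarithmic bound of Jaksch et al. (2010) uses the gap between the average rewards of policies, which can be much smaller than the action gap.

In finite-horizon MDPs, the action gap alone gives finite-time logarithmic regret (Simchowitz and Jamieson, 2019). Ties between optimal actions increase its coefficient (Xu et al., 2021). To our knowledge, the minimax rate under an action gap was not known for the average-reward problem.

We borrow several ideas:

- The two-state loop in our construction is from Jaksch et al. (2010).
- The change of measure in Theorem 2 follows Lattimore (2015).
- Making one decreasing backup per step follows Barto et al. (1995) and Efroni et al. (2019).
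- A $1/N$ bonus analyzed through a quadratic correction of the value function appears in Lee and Oh (2025).
- Controlling the variance of the value error is in the spirit of Zhang et al. (2021) and Zamir et al. (2026).
- Learning against a target reward level is studied by Hajiabolhassan and Ortner (2023).

### 1.2 Main Contribution

For $T$ beyond a polynomial threshold, we prove the two middle rows of this table.

| Assumption | Minimax regret |
|---|---|
| No gap | $\tilde\Theta(\sqrt{SAHT})$, known |
| Gap $\Delta\le H/8$ | $\tilde\Theta(\sqrt{SHT})$ |
| Gap, and $h^*$ known within $\Delta/24$ at all but $k\ge6$ states | $\tilde\Theta(\sqrt{kHT})$ |
| Gap, and $h^*$ known within $\Delta/24$ at all states | $O(SAH^2\log T/\Delta)$, standard |

Each uncertain coordinate of $h^*$ therefore costs as much as one arm of a worst-case bandit with variance $H$. We also prove that every algorithm with the worst-case guarantee of EBF suffers $\tilde\Omega(\sqrt{SAHT})$ on some MDP with gap $H/8$.

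**Our Approach:** In our hard MDPs, the learner occasionally chooses between two loops and then stays in the chosen loop for about $\sqrt T$ steps. A wrong choice loses a constant amount, but the loss is spread over the stay and hidden by noise. Leaving early is possible, which keeps the diameter small, but it is itself a large mistake.

For the upper bound, we use the fact that under a gap, any action that a low-regret learner plays often must be optimal.

## 2 Preliminaries

The learner knows the mean rewards $r_{s,a}\in[0,1]$ but not the transition vectors $P_{s,a}$. We write $r_t=r_{s_t,a_t}$ and $\Lambda=H+\log_2S$.

**Assumption 1.** The MDP is weakly communicating, $H\ge1$, and $h^*\in[0,H]^S$ satisfies
$$\rho^*+h^*_s=\max_a\,(r_{s,a}+P_{s,a}^Th^*)\quad\text{for all }s.\tag{1}$$

Solutions of (1) need not be unique up to a constant. Our upper bounds hold for any choice of solution. In our lower bounds, the solution is unique up to a constant.

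**Definition 1 (Gap).** The single-step regret is $reg_{s,a}=\rho^*+h^*_s-r_{s,a}-P_{s,a}^Th^*\ge0$. The MDP *has gap $\Delta$* if no $reg_{s,a}$ lies in $(0,\Delta)$. An action is *optimal* if $reg_{s,a}=0$.

**Definition 2 (Hint).** A hint is a box $\prod_s[\underline h_s,\bar h_s]\subseteq[0,H]^S$ given to the learner. It is *correct* if it contains $h^*$. A state $s$ is *wide* if $\bar h_s-\underline h_s>\Delta/24$.

The usual learning problem corresponds to the trivial hint $[0,H]^S$.

**The reinforcement learning problem.** The regret is $\mathcal R(T)=T\rho^*-\sum_{t\le T}r_t$. Telescoping gives
$$\mathbb E\,\mathcal R(T)=\mathbb E\sum_{t\le T}reg_{s_t,a_t}+\mathbb E\,h^*_{s_{T+1}}-h^*_{s_1}.\tag{2}$$

Algorithms may be randomized and may know $H,\Delta,k,T$. We consider hints with at most $k$ wide states and arbitrary initial states. For a given algorithm, define:

- $R_{\rm gap}$, the supremum of $\mathbb E\,\mathcal R(T)$ over MDPs with gap $\Delta$ and correct hints;
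- $R_{\rm all}$, the supremum over all MDPs satisfying Assumption 1, whether or not the hint is correct.

Clearly $R_{\rm all}\ge R_{\rm gap}$.

When $k=0$, one can run UCB (Auer et al., 2002) at each state with payoff $r_t+\bar h_{s_{t+1}}$. Each suboptimal action then has bandit gap at least $reg_{s,a}-\Delta/24$. This gives the last row of the table.

## 3 Construction and Algorithm Description

### 3.1 Hard MDPs with Rare Decisions

Let $H\ge20$, $A\ge2$, $W=H/7$ and $p=1/(2W)$. The construction has parameters
$$1\le n\le S/6,\qquad 0<\alpha\le W,\qquad 0<\kappa\le\frac1{6\Lambda},\qquad\theta\in\{1,2\}^n.$$
Put $\epsilon=\kappa\alpha/W$. Then $p\le0.175$ and $\epsilon\le\kappa\le\min\{p/21,1/120\}$.

There are $2n$ *loops* $\{x_{ij},y_{ij}\}$, with $i\le n$ and $j\in\{1,2\}$, and one state called the *pit*. Loop $(i,j)$ is *bad* if $j\ne\theta_i$. We write $b_{ij}=\mathbb I[j\ne\theta_i]$.

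The other $S-4n-1\ge2n-1$ states are numbered from $1$. They form a binary tree with root $o=1$, in which node $l$ has children $2l$ and $2l+1$. The last $n$ nodes are leaves, and we call them the *junctions* $z_1,\dots,z_n$.

At every step, a *reset* occurs with probability $\kappa$. The next state is then drawn from a distribution $\nu$ on the tree. The table gives the unconditional probabilities of the other moves. Any remaining probability is that of staying in place.

| State | Action | Reward | Destination | Probability |
|---|---|---|---|---|
| tree node other than a junction | $1$ / others | $1/2$ | left / right child, or $o$ if it is absent | $1-\kappa$ |
| $z_i$ | $1$ / others | $1/2$ | $x_{i1}$ / $x_{i2}$ | $1-\kappa$ |
| $x_{ij}$ | $a<A$ | $0$ | $y_{ij}$ | $p-\epsilon b_{ij}$ |
| $y_{ij}$ | $a<A$ | $1$ | $x_{ij}$ | $p-\kappa+\epsilon b_{ij}$ |
| $x_{ij},y_{ij}$ | $A$ | $0$ | pit | $1-\kappa$ |
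| pit | any | $0$ | $o$ | $p/2-\kappa$ |

Call this MDP $M_\theta$.

**Lemma 1 (Main Lemma).** *Let $V=0$ on the tree, and let*
$$V_{x_{ij}}=-\alpha b_{ij},\qquad V_{y_{ij}}=W-\alpha b_{ij},\qquad V_{\rm pit}=-2W.$$
*Then $M_\theta$ has $\rho^*=1/2$, and $h^*=V+2W\mathbf 1$ is the unique solution of (1) up to a constant. Choosing the bad loop at a junction has single-step regret $(1-\kappa)\alpha$. The MDP has gap $7\alpha/8$ and diameter at most $3\Lambda$.*

Let $M^0$ be the case $\alpha=W$, $\theta=(1,\dots,1)$. For $i\le n$ and $a<A$, obtain $M^{i,a}$ from $M^0$ by changing one row: under action $a$, the probability of $x_{i2}\to y_{i2}$ rises from $p-\kappa$ to $p+3\kappa$. Let $N^{i,a}$ count the plays of this pair in $T$ steps.

**Lemma 2.** *In $M^{i,a}$, the solution of (1) is unique up to a constant. It has a representative $V'$ with*
$$V\le V'\le V+4W\mathbf 1,\qquad V'_o\ge W/2,\qquad\rho^*=\tfrac12+\kappa\,\nu^TV'.$$
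*In particular, $V'+2W\mathbf 1\in[0,H]^S$. For any algorithm given the same input in both MDPs, the laws of the trajectory satisfy*
$$\mathrm{KL}(\mathbb P^0\|\mathbb P^{i,a})\le64W\kappa^2\,\mathbb E^0N^{i,a}.$$

Both lemmas are proved in Appendix B.

### 3.2 Descending Targets and Locked Actions

Our algorithm guesses a target reward and tries to achieve it in two ways. The first trusts the hint and locks in frequently played actions. The second uses neither the hint nor the gap. The target is lowered only when both attempts fail.

Given a budget $B$ and a confidence parameter $\delta\in(0,1)$, set
$$\gamma=\ln\frac{9S^2AT^2}{\delta},\qquad C=450\gamma^2B,\qquad N_0=\Big\lfloor\Big(\frac B{SAH}\Big)^2\Big\rfloor.$$

**Algorithm 1. DT: Descending Targets.** Initialize $u\leftarrow1$. Epoch $j\ge0$ consists of the steps $2^j\le t<2^{j+1}$. In epoch $j$, repeat the following *trial*, interrupting it when the epoch ends.

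1. Set $\rho\leftarrow u-2C/2^j$.
2. *Locking run:* execute $\mathrm{Run}(\rho,k,\bar h)$ with locking, until it aborts.
3. *Plain run:* execute $\mathrm{Run}(\rho,SA,H\mathbf 1)$ without locking, until it aborts.
4. If both runs aborted, the trial has *failed*. Set $u\leftarrow\rho$.

**Algorithm 2. $\mathrm{Run}(\rho,m,f)$.** Discard all earlier samples and locks. Set
$$L=\frac Bm,\qquad v_s=f_s+\frac{f_s^2}{2L},\qquad\beta(N)=\min\Big\{2H\sqrt{\frac\gamma N},\ \frac{3L\gamma}N\Big\}.$$
Let $N_{s,a}$ and $\hat P_{s,a}$ be the count and empirical transition vector within this run. For an unplayed pair, use $N_{s,a}=1$ and an arbitrary distribution. At each step, in state $s$:

1. Play an available action maximizing $q(a)=r_{s,a}-\rho-11H/L+\hat P_{s,a}^Tv+\beta(N_{s,a})$.
2. Set $v_s\leftarrow\min\{v_s,q(a)\}$ and record the transition.
3. If locking is on and $(s,a)$ has now been played $N_0$ times, make $a$ the only available action at $s$.
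4. Abort if the sum of $\rho-r_t$ over this run exceeds $C-1$.

## 4 Main Results

**Theorem 1 (Lower bound under a gap).** *Let $A\ge2$, $H\ge20$, $6\le k\le S$, $0<\Delta\le H/8$ and $T\ge kH\Lambda^2/(8\Delta)^2$. There is a family of MDPs satisfying Assumption 1 with these properties:*

- *All members have the same rewards, $\rho^*=1/2$, gap $\Delta$ and diameter at most $3\Lambda$.*
- *One hint is correct for all members. At most $k$ of its sides have length $8\Delta/7$, and the rest have length zero.*
- *Every algorithm has, on some member,*
$$\mathbb E\,\mathcal R(T)\ge\frac{\sqrt{kHT}}{300}.$$

*The bound holds even if the algorithm also receives $k/125$ bits of arbitrary advice about the MDP.*

So no bound of the form $f(S,A,H,D,\Delta)\cdot o(\sqrt T)$ is possible, whatever the function $f$. This is consistent with asymptotic logarithmic bounds, because the family depends on $T$.

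**Theorem 2 (The cost of exploiting a gap).** *Let $A,H,k,\Delta$ be as in Theorem 1, and let $T\ge S^2A^2\Lambda^2/H$. Every algorithm satisfies*
$$R_{\rm gap}\,R_{\rm all}\ge2^{-28}SAHT.$$
*For $k=S$, this holds even if the hint is always trivial.*

In particular, EBF and every other minimax-optimal algorithm have regret $\tilde\Omega(\sqrt{SAHT})$ on some MDP with gap $H/8$. The next theorem matches both lower bounds.

**Theorem 3 (Upper bound).** *Let $S\ge2$, $1\le k\le S$ and $B\ge HS^2A$. With probability at least $1-\delta$, DT satisfies the following.*

*(a) For any MDP satisfying Assumption 1 and any hint,*
$$\mathcal R(T)\le1800\gamma^3B+12SAHT/B.$$

*(b) Suppose that the MDP has gap $\Delta$, that the hint is correct with at most $k$ wide states, and that $B\ge\max\{\sqrt{kHT},\,3000\gamma^2(SAH)^2/\Delta\}$. Then*
$$\mathcal R(T)\le1812\gamma^3B.$$

Taking $\delta=1/T$ and combining the three theorems gives the following.

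**Corollary 1.** *Let $A,H,k,\Delta$ be as in Theorem 1, and let $T$ exceed a fixed polynomial in $S,A,H,1/\Delta$. The least possible $R_{\rm gap}$ is $\tilde\Theta(\sqrt{kHT})$. Up to logarithmic factors, the Pareto-optimal pairs $(R_{\rm gap},R_{\rm all})$ are*
$$\Big(B,\ \frac{SAHT}B\Big),\qquad\sqrt{kHT}\le B\le\sqrt{SAHT}.$$

Our last result concerns the estimate at the center of EBF. Let $\delta^*_{s,s'}=h^*_s-h^*_{s'}$, and let $N_{s\to s'}$ count the transitions from $s$ to $s'$. For an estimator $\hat\delta$ computed after $T$ steps, put
$$\mathcal E=\max_{s\ne s'}N_{s\to s'}\,|\hat\delta_{s,s'}-\delta^*_{s,s'}|.$$
The argument behind Equation (4) of Zhang and Ji (2019) gives $\mathcal E=\tilde O(HS\sqrt{AT})$.

**Theorem 4 (Evaluating bias differences).** *Let $S\ge7$, $A\ge2$ and $H\ge20$.*

*(a) If $T\ge HS^3A$, some algorithm and estimator achieve $\mathcal E=O(\gamma^3\sqrt{SAHT})$ with probability at least $1-2\delta$.*

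*(b) If $T\ge10^4SA\Lambda^2/H$, every algorithm and estimator with the trivial hint have $\mathbb E\,\mathcal E=\Omega(\sqrt{SAHT})$ on some MDP satisfying Assumption 1. This holds regardless of the algorithm's regret.*

## 5 Analysis of the Hard MDPs

In this section the initial state is the pit. It minimizes $V$, so (2) gives $\mathbb E\,\mathcal R(T)\ge\mathbb E\sum_treg_{s_t,a_t}$ in every $M_\theta$.

### 5.1 Proof of Theorem 1

Let $\nu$ be uniform on the junctions, and choose
$$n=\lfloor k/6\rfloor\ge\frac k{11},\qquad\alpha=\frac{8\Delta}7,\qquad\epsilon=\sqrt{\frac n{64WT}},\qquad\kappa=\frac{\epsilon W}\alpha.$$
The condition on $T$ gives $\kappa^2\le7/(384\Lambda^2)$ and $T\ge120$, so the parameters are admissible. The first two properties follow from Lemma 1, since $h^*$ depends on $\theta$ only at the $4n$ loop states.

Draw $\theta$ uniformly. Fix $2\le t\le T$. Let $Z$ consist of the advice, the algorithm's random seed and $(s_1,a_1,\dots,s_{t-1},a_{t-1})$.

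Compare $M_\theta$ with the reference MDP in which every $b_{ij}$ is zero. Bounding KL by $\chi^2$, each row of $M_\theta$ has divergence at most
$$\epsilon^2\Big(\frac1{p-\kappa}+\frac1{1-p-\kappa}\Big)\le\frac{2\epsilon^2}p=4W\epsilon^2$$
from its reference row. Given the advice and seed, the reference law of the trajectory does not depend on $\theta$. The chain rule therefore gives
$$I(\theta;Z)\le\frac{k\ln2}{125}+4W\epsilon^2T\le\frac n{16}+\frac n{16}=\frac n8.$$

Let $\hat\theta_i(Z)$ be the loop the algorithm would choose at time $t$ if $s_t=z_i$. The $\theta_i$ are independent, so $\sum_iI(\theta_i;Z)\le n/8$. Pinsker's and Jensen's inequalities give
$$\frac1n\sum_i\mathbb P(\hat\theta_i\ne\theta_i)\ge\frac12-\frac1n\sum_i\sqrt{I(\theta_i;Z)/2}\ge\frac14.$$

Independently of $(\theta,Z)$, with probability $\kappa$ the state $s_t$ results from a reset to a uniform junction. Hence $\mathbb E\,reg_{s_t,a_t}\ge\kappa(1-\kappa)\alpha/4$. Summing over $t$ and using $\kappa\alpha=\epsilon W$, the regret averaged over $\theta$ is at least
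$$\frac{(T-1)(1-\kappa)\epsilon W}4\ge\frac{0.98\sqrt{nWT}}{32}\ge\frac{\sqrt{kHT}}{300}.\qquad\blacksquare$$

### 5.2 Proof of Theorem 2

Write $G=R_{\rm gap}$, $n=\lfloor S/6\rfloor$ and $K=n(A-1)$. Then $SA/22\le K\le SA/6$, so it suffices to prove $GR_{\rm all}\ge2^{-20}KWT$.

If $G^2>2^{-20}K^2WT$, this follows from $R_{\rm all}\ge G$. Assume otherwise.

Let $\nu$ be the point mass at $o$, and let $\kappa=2^{-15}K/G$. Theorem 1 with gap $H/8$ gives $G\ge\sqrt{kHT}/300$. Together with the condition on $T$, this gives $\kappa\le1/(6\Lambda)$.

Use the hint that equals $[0,H]$ on $k$ states and is exact for $M^0$ elsewhere. By Lemma 1, $M^0$ has gap $H/8$, so the expected regret on $M^0$ is at most $G$.

Let $I_t$ indicate that $s_t$ lies in a bad loop. Let $J_t$ indicate that a bad loop is chosen at a junction at time $t$. Then $I_1=0$ and
$$\mathbb E^0I_{t+1}\le(1-\kappa)(\mathbb E^0I_t+\mathbb E^0J_t).$$
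Summing over $t$,
$$\kappa\sum_t\mathbb E^0I_t\le(1-\kappa)\sum_t\mathbb E^0J_t\le G/W.$$
So one of the $K$ pairs $(i,a)$ satisfies $\mathbb E^0N^{i,a}\le G/(\kappa WK)\le T/32$.

For this pair, Lemma 2 gives $\mathrm{KL}\le64G\kappa/K=2^{-9}$. By Pinsker's inequality, $\mathbb E^{i,a}N^{i,a}\le T/16$.

In $M^{i,a}$, the expression $r+P^TV-V_s$ equals $1/2+4\kappa W$ at the modified pair and is at most $1/2$ at every other pair. Telescoping from the pit shows that the expected total reward is at most
$$T/2+4\kappa W\,\mathbb E^{i,a}N^{i,a}\le T/2+\kappa WT/4.$$
Lemma 2 gives $\rho^*\ge1/2+\kappa W/2$. Therefore $R_{\rm all}\ge\kappa WT/4=2^{-17}KWT/G$. $\blacksquare$

## 6 Analysis of DT (Proof of Theorem 3)

Fix a run and number its steps from $1$. A subscript $t$ on $P,\hat P,N,\beta,\sigma$ or $reg$ refers to $(s_t,a_t)$ before the update. Likewise, $v_t$ is the vector before step $t$. Note that $2H\le L\le B$.

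Write $h=h^*$ and define
$$\psi_s=h_s+\frac{h_s^2}{2L},\qquad\sigma_{s,a}^2=\sum_{s'}P_{s,a,s'}(h_{s'}-h_s)^2.$$
Expanding the square gives
$$P_{s,a}^T\psi-\psi_s=\Big(1+\frac{h_s}L\Big)(\rho^*-r_{s,a}-reg_{s,a})+\frac{\sigma_{s,a}^2}{2L}.\tag{3}$$

Let $\zeta=\Delta/16$ in a locking run and $\zeta=0$ in a plain run. Put
$$g_t=(v_t-\psi-\zeta\mathbf 1)^+,\qquad\omega_t^2=\sum_{s'}P_{t,s'}\big(g_t(s')-g_t(s_t)\big)^2,\qquad F(x)=x+\frac{x^2}{16H}.$$
We always have $g_t\in[0,2H]^S$. On $[0,2H]$ we have $1\le F'\le5/4$ and $0\le F\le9H/4$.

### 6.1 Probability of Bad Events

**Definition 3 (Bad event).** The bad event is that, in some run, one of the following fails for some pair, step or length $\ell$:
$$|(\hat P_{s,a}-P_{s,a})^T\psi|\le\beta(N_{s,a})+\frac{\sigma_{s,a}^2}{2L},\tag{4}$$
$$(\hat P_t-P_t)^Tg_t\le\frac{\omega_t^2}{40H}+\frac{22HS\gamma}{N_t},\tag{5}$$
$$\sum_{t\le\ell}\sigma_t^2\le4H\ell+18H^2\gamma,\tag{6}$$
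$$\sum_{t\le\ell}(P_t^Th-h_{s_{t+1}})\le\sum_{t\le\ell}\frac{\sigma_t^2}L+L\gamma,\tag{7}$$
$$\sum_{t\le\ell}\big(P_t^TF(g_t)-F(g_t(s_{t+1}))\big)\le\sum_{t\le\ell}\frac{\omega_t^2}{32H}+50H\gamma.\tag{8}$$

**Lemma 3.** *The bad event has probability at most $\delta$.*

The proof is in Appendix B.

### 6.2 Regret when the Good Event Occurs

Assume that the bad event does no t occur. Call a run *sound* if it is plain, or if it is a locking run under the assumptions of Theorem 3(b).

**Lemma 4.** *Consider a sound run with $\eta:=\rho^*-12H/L-\rho\ge0$. It does not abort at any step $\ell$ with $\ell\eta\le2C$.*

*Proof.* We argue by induction on $\ell$, assuming that all actions locked before step $\ell$ are optimal.

**Optimism.** Initially $v\ge\psi$. For an optimal pair $(s,a)$, (3) and (4) give
$$q(a)\ge r_{s,a}-\rho-\frac{11H}L+P_{s,a}^T\psi-\frac{\sigma_{s,a}^2}{2L}\ge\psi_s+\eta\ge\psi_s.$$
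An optimal action is always available, so $v_t\ge\psi$ for $t\le\ell+1$. Consequently, the decrements $d_t=v_t(s_t)-v_{t+1}(s_t)$ sum to at most $2HS$.

**One step.** Call a step *free* if its state is already locked and is not wide. Call all other steps *charged*. Set
$$Y_t=\eta+\frac{2H+\sigma_t^2}L+d_t+\frac{22HS\gamma}{N_t}+2\beta_t\,\mathbb I[t\text{ is charged}].$$
We claim that
$$P_t^Tg_t-g_t(s_t)\ge(reg_t-\zeta)^+-Y_t-\frac{\omega_t^2}{40H}.\tag{9}$$

At a free step, $reg_t=0$. The map $x\mapsto x+x^2/(2L)$ has slope at most $3/2$ on $[0,H]$, so $v_t(s_t)-\psi_{s_t}\le\frac32\cdot\frac\Delta{24}=\zeta$. Hence $g_t(s_t)=0$ and (9) holds.

At a charged step, use $v_t(s_t)-d_t\le q(a_t)$ and $v_t\le\psi+g_t+\zeta\mathbf 1$, followed by (3), (4) and (5). This gives
$$v_t(s_t)-\psi_{s_t}-\zeta\le P_t^Tg_t-reg_t+Y_t+\frac{\omega_t^2}{40H}.$$
If $g_t(s_t)>0$, the left side equals $g_t(s_t)$ and (9) follows. If $g_t(s_t)=0$, the left side is at least $-\zeta$. Together with $P_t^Tg_t\ge0$, this again gives (9).

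**Summation.** Since $F$ is quadratic, (9) implies
$$\begin{aligned}P_t^TF(g_t)-F(g_t(s_t))&=F'(g_t(s_t))\big(P_t^Tg_t-g_t(s_t)\big)+\frac{\omega_t^2}{16H}\\&\ge(reg_t-\zeta)^+-\frac54Y_t+\frac{\omega_t^2}{32H}.\end{aligned}$$
The sum of the left side over $t\le\ell$ has three parts:

- the martingale in (8);
- the changes from $F(g_t)$ to $F(g_{t+1})$, which contribute at most $\frac54\sum_td_t$;
- a boundary term, which is at most $9H/4$.

The $\omega_t^2$ terms cancel, leaving
$$\sum_{t\le\ell}(reg_t-\zeta)^+\le\frac54\sum_{t\le\ell}Y_t+55HS\gamma.\tag{10}$$

For each pair, the sum of $1/N_t$ over its plays is at most $2+\ln T\le\gamma$. So in a plain run, $\sum_t\beta_t\le3SAL\gamma^2=3\gamma^2B$.

In a locking run, the first $N_0$ plays of all pairs contribute at most $4SAH\sqrt{\gamma N_0}\le4\gamma^2B$ to $\sum_t\beta_t$. The remaining charged steps use only the locked actions of the wide states. There are at most $k$ such pairs, and they contribute at most $3kL\gamma^2=3\gamma^2B$.

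In either case, (6) and $B\ge HS^2A$ give
$$\sum_{t\le\ell}Y_t\le\ell\eta+\frac{6H\ell}L+47\gamma^2B.$$
In a sound run, $(reg_t-\zeta)^+\ge\frac{15}{16}reg_t$. Thus (10) yields
$$\sum_{t\le\ell}reg_t\le\frac43\ell\eta+\frac{8H\ell}L+122\gamma^2B.\tag{11}$$

**The locks are correct.** In a sound locking run, $H\ell/L\le kHT/B\le B$. The right side of (11) is then at most $1330\gamma^2B$. On the other hand,
$$N_0\Delta\ge\frac{B^2\Delta}{2(SAH)^2}\ge1500\gamma^2B.$$
So any action locked at step $\ell$ is optimal, which closes the induction.

**The run continues.** We have $\rho^*-r_t=reg_t+P_t^Th-h_{s_t}$. By (6) and (7),
$$\sum_{t\le\ell}(\rho^*-r_t)\le\sum_{t\le\ell}reg_t+\frac{4H\ell}L+11\gamma^2B.$$
Now substitute (11) and $\rho=\rho^*-12H/L-\eta$:
$$\sum_{t\le\ell}(\rho-r_t)\le\frac{\ell\eta}3+133\gamma^2B\le433\gamma^2B\le C-1.\qquad\blacksquare$$

*Proof of Theorem 3.* Take $L=B/(SA)$ for part (a) and $L=B/k$ for part (b). In each case, the runs with this value of $L$ and the corresponding type are sound.

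We first show that $u\ge\rho^*-12H/L$ at all times. This holds initially. Suppose it holds before a trial in epoch $j$ whose target is below $\rho^*-12H/L$. Then $\eta\le2C/2^j$, and every run in the epoch has length at most $2^j$. By Lemma 4, the trial cannot fail, so $u$ is not lowered.

Let $J\le\gamma$ be the number of epochs and $f$ the number of failed trials. Let $u_t$ and $\rho_t$ be the values in force at time $t$, and let $u_{\rm end}$ be the final value of $u$.

There are at most $f+J$ trials, and each contributes at most $2C$ to $\sum_t(\rho_t-r_t)$. Also, $\sum_t(u_t-\rho_t)\le2CJ$. A failure in epoch $j$ lowers $u$ by $2C/2^j$ after at least $2^j$ steps have been played, so $\sum_t(u_t-u_{\rm end})\ge2Cf$. Therefore
$$\begin{aligned}\mathcal R(T)&=T(\rho^*-u_{\rm end})-\sum_t(u_t-u_{\rm end})+\sum_t(u_t-\rho_t)+\sum_t(\rho_t-r_t)\\&\le\frac{12HT}L+4CJ.\end{aligned}$$
Both parts follow. $\blacksquare$

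## 7 Conclusion

For large $T$, an action gap improves the bound of Zhang and Ji by a factor of $\sqrt A$ and no more, up to logarithms. The remaining regret is the cost of evaluating $h^*$. It scales with the square root of the number of coordinates that are uncertain at the scale of the gap. Any gain obtained in this way is paid for by the same factor in the worst case.

We have not optimized the logarithms or the polynomial threshold on $T$. We also leave open the rate when the hint is a general system of pairwise constraints instead of a box.

# Appendices

**Organization.** Appendix A states the concentration inequalities we use. Appendix B proves Lemmas 1–3, and Appendix C proves Theorem 4.

## A Some Basic Lemmas

**Lemma 5 (Hoeffding and Bernstein).** *Consider $N$ i.i.d. variables with variance $\varsigma^2$ and values in an interval of length $R$. Each of the following bounds the absolute deviation of their average from its mean, with probability at least $1-2e^{-\gamma}$:*
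$$R\sqrt{\frac\gamma{2N}},\qquad\sqrt{\frac{2\varsigma^2\gamma}N}+\frac{2R\gamma}{3N}.$$

**Lemma 6 (Freedman).** *Let $X_t\le R$ be martingale differences and let $0<\lambda\le1/R$. With probability at least $1-e^{-\gamma}$, for all $\ell$,*
$$\sum_{t\le\ell}X_t\le\lambda\sum_{t\le\ell}\mathbb E[X_t^2\mid\mathcal F_{t-1}]+\frac\gamma\lambda.$$

This form follows from Ville's inequality and the bound $e^x\le1+x+x^2$ for $x\le1$.

## B Missing Proofs

### B.1 Proof of Lemma 1

Consider any MDP with reset probability $\kappa$, and write $P_{s,a}=\tilde P_{s,a}+\kappa\nu$. The operator
$$(\mathcal Tv)_s=\max_a\Big(r_{s,a}-\tfrac12+\tilde P_{s,a}^Tv\Big)$$
is a monotone $(1-\kappa)$-contraction. Its fixed point $v$ is the largest expected sum of $r_t-1/2$ up to the first reset. It solves (1) with $\rho^*=1/2+\kappa\nu^Tv$.

Conversely, any solution of (1) can be shifted by a constant to satisfy this last identity, and it is then a fixed point of $\mathcal T$. So the solution is unique up to a constant.

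For the stated $V$, we have $\nu^TV=0$. Using $pW=1/2$ and $\epsilon W=\kappa\alpha$, we compute the drift $P^TV-V_s$ at loop states under actions $a<A$, and at the pit:
$$\begin{aligned}x_{ij}:&\quad(p-\epsilon b_{ij})W+\kappa\alpha b_{ij}=\tfrac12,\\y_{ij}:&\quad-(p-\kappa+\epsilon b_{ij})W-\kappa(W-\alpha b_{ij})=-\tfrac12,\\\text{pit}:&\quad(p/2)\cdot2W=\tfrac12.\end{aligned}$$
With $\rho^*=1/2$, all these pairs have zero single-step regret. So do the moves within the tree and the choices of good loops.

Choosing a bad loop has single-step regret $(1-\kappa)\alpha$. Action $A$ in a loop has single-step regret at least $2W(1-\kappa)-\alpha\ge(1-2\kappa)\alpha$. This verifies (1) and the gap.

For the diameter, fix a target state and make the following attempt, stopping it if a reset occurs.

1. Reach the root, descending the tree and passing through a loop and the pit as needed. This takes at most $\log_2S+2+4W$ steps in expectation.
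2. Go from the root to the target. This takes at most $\log_2S+1+2W$ steps in expectation.

An attempt has expected length at most $2\Lambda$, so a reset interrupts it with probability at most $2\Lambda\kappa\le1/3$. Repeating it reaches the target in expected time at most $3\Lambda$. $\blacksquare$

### B.2 Proof of Lemma 2

Let $\mathcal T'$ be the operator of $M^{i,a}$, with fixed point $V'$. The modified row raises $\tilde P^TV$ by $4\kappa W$. Hence
$$\mathcal T'V\ge V,\qquad\mathcal T'(V+4W\mathbf 1)\le V+4W\mathbf 1,$$
which gives $V\le V'\le V+4W\mathbf 1$.

Start at $x_{i2}$ and play $a$ until the first reset. The expected visit counts $n_x,n_y$ of the two loop states satisfy
$$n_x+n_y=1/\kappa,\qquad(p+3\kappa)n_x=(p+\kappa)n_y.$$
Thus
$$V'_{x_{i2}}\ge\frac{n_y-n_x}2=\frac1{2p+4\kappa}\ge0.9W.$$
The path from $o$ to $x_{i2}$ has rewards $1/2$ and avoids a reset with probability at least $1-\kappa\Lambda\ge5/6$. So $V'_o\ge W/2$.

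Finally, the $\chi^2$ divergence of the original row from the modified row is
$$16\kappa^2\Big(\frac1{p+3\kappa}+\frac1{1-p-4\kappa}\Big)\le\frac{32\kappa^2}p=64W\kappa^2.$$
The chain rule for KL completes the proof. $\blacksquare$

### B.3 Proof of Lemma 3

Condition on the history at the start of a run. Represent the run's transitions from each pair by an i.i.d. sequence. Inequalities (4) and (5) are trivial for unplayed pairs.

**Inequality (4).** The range of $\psi$ is at most $2H\le L$, and its variance under $P_{s,a}$ is at most $\frac94\sigma_{s,a}^2$. Apply both parts of Lemma 5 to every pair and count, and use
$$\sqrt{\frac{9\sigma^2\gamma}{2N}}+\frac{2L\gamma}{3N}\le\frac{\sigma^2}{2L}+\frac{3L\gamma}N.$$

**Inequality (5).** Lemma 5 gives $|\hat P_{s,a,s'}-P_{s,a,s'}|\le\sqrt{2P_{s,a,s'}\gamma/N}+\gamma/N$ for all entries and counts. Center $g_t$ at $g_t(s_t)$ and apply Cauchy–Schwarz:
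$$(\hat P_t-P_t)^Tg_t\le\sqrt{\frac{2S\gamma\omega_t^2}{N_t}}+\frac{2HS\gamma}{N_t}\le\frac{\omega_t^2}{40H}+\frac{22HS\gamma}{N_t}.$$

**Inequality (6).** Let $\phi_s=(H-h_s)^2$. Since $P_t^Th-h_{s_t}\le1$,
$$\sigma_t^2=P_t^T\phi-\phi_{s_t}+2(H-h_{s_t})(P_t^Th-h_{s_t})\le P_t^T\phi-\phi_{s_t}+2H.$$
The differences $P_t^T\phi-\phi_{s_{t+1}}$ are at most $H^2$ and have conditional variance at most $4H^2\sigma_t^2$. Lemma 6 with $\lambda=1/(8H^2)$ gives
$$\sum_{t\le\ell}\sigma_t^2\le2H\ell+H^2+\frac12\sum_{t\le\ell}\sigma_t^2+8H^2\gamma,$$
which implies (6).

**Inequalities (7) and (8).** Apply Lemma 6 with $\lambda=1/L$ and $\lambda=1/(50H)$, respectively. The conditional variances are at most $\sigma_t^2$ and $\frac{25}{16}\omega_t^2$.

The failure probability for one run is at most $(4SAT+2S^2AT+3)e^{-\gamma}\le\delta/T$. There are at most $T$ runs. $\blacksquare$

## C Proof of Theorem 4

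**(a)** Run DT with the trivial hint and $B=\sqrt{SAHT}\ge HS^2A$. Theorem 3(a) gives $\mathcal R(T)\le1812\gamma^3B$ with probability at least $1-\delta$.

We use the estimator of Zhang and Ji. Fix $s\ne s'$. Extract successive segments of the trajectory, each starting at the next visit to $s$ and ending on the next arrival at $s'$. Let $c\ge N_{s\to s'}$ be the number of completed segments, and let $I$ be the set of their steps. If $c>0$, set
$$\hat\delta_{s,s'}=\frac1c\sum_{t\in I}(r_t-\hat\rho),\qquad\hat\rho=\frac1T\sum_{t\le T}r_t.$$
With $\xi_t=h^*_{s_{t+1}}-P_t^Th^*$, telescoping gives
$$c(\hat\delta_{s,s'}-\delta^*_{s,s'})=\sum_{t\in I}\xi_t-\sum_{t\in I}reg_t+\frac{|I|}T\mathcal R(T).\tag{12}$$

Whether a segment is in progress at time $t$ is predictable. Inequality (6) also holds for the whole trajectory, by the same proof. Apply Lemma 6 with $\lambda=1/\sqrt{HT}$ to both signs, all state pairs and the full sum. With probability at least $1-\delta$, both $|\sum_{t\in I}\xi_t|$ and $|\sum_{t\le T}\xi_t|$ are at most $23\gamma\sqrt{HT}$.

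It follows that $|\mathcal R(T)-\sum_treg_t|\le H+23\gamma\sqrt{HT}$. Since $reg_t\ge0$, every term on the right of (12) is $O(\gamma^3B)$ in absolute value.

**(b)** Build $M^0$ and $M^{i,a}$ on $S-1$ states, with
$$n=\lfloor(S-1)/6\rfloor,\qquad K=n(A-1),\qquad\kappa=\frac1{800}\sqrt{\frac K{WT}}.$$
The condition on $T$ ensures $1/T\le\kappa\le1/(6\Lambda)$.

Add a state $w$ with reward $1/2$, at which every action stays in place unless a reset occurs. Let $\nu$ be uniform on $\{w,o\}$, and start at $w$. These MDPs are communicating.

The fixed points in Appendix B do not depend on $\nu$, and they extend by $V_w=V'_w=0$. So Assumption 1 holds. Moreover, $\delta^*_{w,o}=0$ in $M^0$, while $\delta^*_{w,o}\le-W/2$ in every $M^{i,a}$.

Choose $(i,a)$ with $\mathbb E^0N^{i,a}\le T/K$. By the KL bound of Lemma 2 and Pinsker's inequality, the two laws of the trajectory and seed have total variation distance $\mathrm{TV}\le6/800$.

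Let $X=N_{w\to o}$. We have $\mathbb P^0(s_t=w)\ge1/2$ at all times, so $\mathbb E^0X\ge\kappa T/4$. Also, $X$ is at most the number of resets, so $\mathbb E^0X^2\le2(\kappa T)^2$. By Cauchy–Schwarz,
$$\int X\,d(\mathbb P^0\wedge\mathbb P^{i,a})\ge\mathbb E^0X-\sqrt{\mathrm{TV}\cdot\mathbb E^0X^2}\ge\frac{\kappa T}8.$$

For any estimate of $\delta^*_{w,o}$, its errors in the two MDPs sum to at least $W/2$. Hence
$$\mathbb E^0\mathcal E+\mathbb E^{i,a}\mathcal E\ge\frac{\kappa WT}{16}=\Omega(\sqrt{SAHT}).\qquad\blacksquare$$
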